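# The Price of Hidden Actions in Multiplayer Latent Bandits: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information asymmetry can cost in a multiplayer latent bandit with $B$ states, $C$ known clusters, $M$ players and $T$ rounds. Fix any table of mean rewards, and let $R$ be the larger of $B$ and the minimax regret of a single player who controls the joint action. Players who observe neither each other's actions nor each other's rewards can achieve regret
$$\tilde O\big(R+(BTR)^{1/3}\big)$$
against an adaptive nature. Only powers of $\log(MTC)$ are hidden. The second term is necessary for every $R$ between $B$ and $\sqrt{BT}$, already with two players and two actions each. It disappears if either rewards or actions are shared. We also show that, when neither is shared, an adversarial order of states can cost polynomially more than a uniformly random one. For a single player the ratio is at most six. Finally, we extend the upper bound to arbitrary finite classes of contextual reward functions.

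## 1 Introduction

In the latent bandit problem of Maillard & Mannor (2014), nature reveals a state and the learner chooses an action. The reward depends on the action and on a hidden cluster to which the state belongs. The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as [ARLB], divides the action among several players and lets nature choose the states adversarially. Following Chang et al. (2022), it studies hidden actions (Problem A), private rewards (Problem B), and both together (Problem C).

[ARLB] gives regret bounds of order $BC\sqrt{T\log T}$ for Problems A and B. Its bound for Problem C depends on the smallest reward gap, and it asks for a gap-free one.

A bound in terms of $B$, $C$ and $T$ alone would miss the purpose of latent structure. A known table of means can make learning far cheaper than searching through its clusters or its actions. We therefore ask whether a team that shares nothing can exploit *every* table as well as a single player can. We also ask whether nature's power to order the states makes any difference.

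**Our contribution** Let $R$ be as in the abstract.

1. For every table, Problem B admits regret $\tilde O(R)$ and Problem C admits regret $\tilde O(R+(BTR)^{1/3})$ (Theorems 2 and 3). Asymmetry thus costs only logarithmic factors whenever $R\ge\sqrt{BT}$.
2. Below that threshold, the cube-root term cannot be improved (Theorem 5).
3. In Problem C, an adversarial nature can be polynomially more harmful than a stochastic one (Theorem 6).
4. The upper bound extends, with an arbitrarily small loss in the exponent, to every finite class of contextual reward functions (Theorem 4).

One family of $2\times2$ games exhibits all the separations. With $n=T/B$ and $B\ge n^{1/4}$, its minimax regret per state is as follows.

| Problem A | Problem B | Problem C, stochastic nature | Problem C, adversarial nature |
|---|---|---|---|
| $O(1)$ | $\tilde O(1)$ | $\tilde O(n^{1/4})$ | $\tilde\Theta(n^{1/3})$ |

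**Related Works**

**Latent Bandits:** Maillard & Mannor (2014) give instance-dependent bounds for known clusters. Lee et al. (2023) and Lu & Zhang (2026) study unknown clusters. For general model classes, Foster et al. (2021) bound single-player regret through the decision–estimation coefficient. Their lower bounds run an algorithm on a reference model and then change measure. We use that device inside an algorithm.

**Multiplayer Bandits:** The Problem C guarantees of Chang et al. (2022), Feng et al. (2026) and Nguyen et al. (2026) rest on fixed exploration schedules and reward gaps. Chang & Lu (2025) treat linear rewards with stochastic contexts. Parada et al. (2026) use a shared random offset to agree on a Lipschitz constant. Each of these works concerns one reward class.

In collision models, Bubeck & Budzinski (2020) and Liu & Sellke (2022) prove lower bounds by showing that nearby estimates must sometimes lead to conflicting actions. Our lower bound uses the same principle, along a chain reminiscent of Rubinstein (1989). Signalling through rewards is also well established in those models; see Gan (2026).

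**Borrowed techniques:** Paying a factor $\rho^{-2}$ for agreement with probability $1-\rho$ comes from replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023). Our estimator combines the median mechanism (Roth & Roughgarden, 2010), noisy thresholds (Dwork et al., 2009) and exponential shifts (Miller et al., 2013). Theorem 6 adapts the counterexample of Raz (2011) to strong parallel repetition.

## 2 Preliminary

### 2.1 Single-player latent bandits

There are finite sets $\mathcal B$ of $B$ states, $\mathcal C$ of $C$ clusters, and $\mathcal A$ of actions. A table of means $\mu_{a,c}\in[0,1]$ is known. Each state $b$ has an unknown cluster $c_b$, and any assignment is possible.

In round $t$, nature reveals $b_t$ and an action $a_t$ is played. The reward is a fresh draw from a fixed distribution with mean $\mu_{a_t,c_{b_t}}$ and 1-sub-Gaussian noise. Define
$$\Delta_t=\max_a\mu_{a,c_{b_t}}-\mu_{a_t,c_{b_t}},\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_t .$$
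For latent bandits we assume $T\ge2B$ and write $n=\lfloor T/B\rfloor$.

### 2.2 Multiplayer latent bandits

Now $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$ with $|\mathcal A_i|\ge2$. Every player sees $b_t$, and player $i$ chooses coordinate $i$.

**Problem A: Information Asymmetry in Actions.** All players receive the same reward. Actions are hidden.

**Problem B: Information Asymmetry in Rewards.** Each player privately receives an independent reward. Actions are observed.

**Problem C: Asymmetry in Rewards and Actions.** Rewards are independent and private. Actions are hidden.

Before play, the players agree on a strategy and a random seed. The seed supplies fresh *public coins* in every round. Nature knows the true clusters and sees all past actions, rewards and coins. It does not see current or future coins. Our lower bounds use natures that ignore the history.

Let $R_A,R_B,R_C$ be the minimax regrets of the three problems for a given table, with Gaussian rewards of variance one. The maximum is over cluster assignments and natures. A superscript $\mathrm{iid}$ means that nature instead draws the states independently and uniformly. Let $r(n)$ be the value of $R_A$ with one state and $n$ rounds.

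Gaussian rewards serve only to define the benchmark. The algorithms of Theorems 2–4 achieve their bounds under all 1-sub-Gaussian noise.

### 2.3 General finite classes

We prove the upper bounds in a broader model. A finite class $\mathcal F$ of functions $f:\mathcal B\times\mathcal A\to[0,1]$ is known, and an unknown $f^\star\in\mathcal F$ gives the mean rewards. Here $T\ge2$, and $\mathcal B$ may be any finite set. One state of a latent bandit is the case $|\mathcal B|=1$ and $\mathcal F=\{\mu_{\cdot,c}:c\in\mathcal C\}$.

A single-player policy $\pi(\cdot\mid h,b)$ maps a history and a state to a distribution on $\mathcal A$. It is *$R$-good* if its regret with Gaussian rewards is at most $R$ for every $f^\star$ and every adaptive nature. Throughout,
$$L=\lceil10\log(2MT|\mathcal F|)\rceil ,$$
with $C$ in place of $|\mathcal F|$ in statements about latent bandits. The notation $\tilde O$ hides powers of $L$.

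## 3 Main Results

### 3.1 Problem A: Information Asymmetry in Actions

With common rewards and public coins, all players have the same information, so the team acts as a single player. The states can then be treated separately, and their order hardly matters. All proofs are in the Appendix.

**Proposition 1** *For every table, $\tfrac12B\,r(n)\le R_A^{\mathrm{iid}}\le R_A\le3B\,r(n)$.*

### 3.2 Problem B: Information Asymmetry in Rewards

**Intuition:** If the players fed their private rewards to a good policy $\pi$, their copies of $\pi$ would soon diverge. Instead they feed it *fictitious* rewards, generated with public coins from a common estimate $\bar f$. Real rewards are used only to decide when and how to revise $\bar f$. Few revisions are needed, and the total squared error of $\bar f$ is small. If $\pi$ is run slowly enough, its fictitious history resembles a real one.

The routine has parameters $\alpha\ge1$ and $0<\beta\le10^{-3}$. Put
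$$W=L/\beta^2,\qquad \Gamma=2LW,\qquad z_t=(b_t,a_t).$$
A *guide* stores a fictitious history $h$, initially empty, and chooses the actions. We use two guides. In both, all draws use public coins, and $\zeta$ denotes a fresh standard Gaussian.

- **Repeating guide** (one state). Let $\Lambda=\lceil\alpha^2\Gamma\rceil$. Draw an action from $\pi(\cdot\mid h)$ and use it for $\Lambda$ rounds. Then append it to $h$, with reward equal to $\zeta$ plus the average of $\bar f(z_t)$ over those rounds.
- **Lazy guide** (any set of states). Let $\Lambda=e^{\alpha(\alpha+1)/2}\Gamma$. In each round, draw $a_t$ from $\pi(\cdot\mid h,b_t)$. Independently, with probability $1/\Lambda$, append $(z_t,\bar f(z_t)+\zeta)$ to $h$.

The routine runs in phases. We write $\|f\|^2=\sum f(z_t)^2$, where the sum is over the rounds played so far in the current phase.

---

**Algorithm 1** `Median-Simulation`, as run by player $i$

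1. Set $V\leftarrow\mathcal F$ and $S_i(f)\leftarrow0$ for all $f$. Repeat steps 2–6 in every round.
2. Let $\bar f(z)$ be the lower median of the values $f(z)$ for $f\in V$.
3. Obtain $a_t$ from the guide, play its $i$th coordinate, observe $y_t^i$, and update the guide.
4. For each $f\in V$, add $(y_t^i-\bar f(z_t))^2-(y_t^i-f(z_t))^2$ to $S_i(f)$.
5. Draw independent public exponential variables $G_{t,f}$ with mean $W/(100L)$. Say that $f\in V$ *rings* for player $i$ if $S_i(f)+G_{t,f}\ge W$.
6. If some function rings, let $g$ be the first one in an agreed order. Set $V\leftarrow\{f\in V:\|f-g\|^2\le W/40\}$, reset the scores to zero, and start a new phase.

---

In Problem B, only player 1 keeps scores. When a function $g$ rings for her, she deviates from her prescribed action in the next round, as in the sabotage step of [ARLB]. She then spells out $g$ in binary with her actions. The routine ignores these signalling rounds. Each state has its own copy of the routine, restarted after every $n$ visits.

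**Theorem 2** *For every table, $R_B=O(L^4R)$, where $R=\max\{R_A,B\}$.*

### 3.3 Problem C: Information Asymmetry in Both Rewards and Actions

Without sabotage, each player must use her own scores. The players may then end a phase at different times without knowing it.

**Intuition:** Consider one state. Slowing Algorithm 1 by a factor of about $\rho^{-2}$ reduces the chance of a disagreement to $\rho$. To limit the damage of a disagreement, the players run $L$ copies and abandon any copy whose rewards fall far behind. They need not abandon it at the same time. For $R\le\sqrt T$, a disagreement then costs about $\sqrt T$, so the total regret is about
$$R/\rho^2+\rho\sqrt T .$$
The best choice of $\rho$ gives $(RT)^{1/3}$.

---

**Algorithm 2** `Parallel-Simulation` with tolerance $H$, as run by player $i$

1. Start copies $1,\dots,L$ of Algorithm 1, and set $Y_{i,j}\leftarrow0$ for all $j$. Repeat steps 2–5 in every round.
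2. After seeing $b_t$, draw a public uniform label $j_t\in\{1,\dots,L\}$.
3. Let $k$ be the first label in the cyclic order $j_t,j_t+1,\dots$ that player $i$ has not dropped. Play what copy $k$ would play with this round's coins. If every label has been dropped, play a fixed action.
4. If $k=j_t$, update copy $k$ with this round. Otherwise leave all copies unchanged.
5. Add $y_t^i$ to $Y_{i,j_t}$. Permanently drop every $j$ with $Y_{i,j}<\max_{j'}Y_{i,j'}-3H$.

---

For latent bandits we again run one instance per state and restart it after every $n$ visits. This gives our main result.

**Theorem 3** *For every table, with $R=\max\{R_A,B\}$,*
$$R_C=O\Big(L^{10}\big(R+(BTR)^{1/3}\big)\Big).$$

No gap or uniqueness assumption is needed, and the overhead does not depend on the number of joint actions. As a special case, running MOSS (Audibert & Bubeck, 2009) on one optimal action per cluster gives $r(n)=O(\sqrt{n\min\{C,|\mathcal A|\}})$. Hence $R_C=\tilde O(\sqrt{BT\min\{C,|\mathcal A|\}})$, a gap-free bound of the kind requested in [ARLB].

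With the lazy guide, one instance of Algorithm 2 handles states that never repeat.

**Theorem 4** *Fix $\gamma\in(0,1/3)$. If a finite class $\mathcal F$ has an $R$-good policy with $R\ge1$, then Problem C admits regret*
$$O_\gamma\Big(L^8\big(R+\sqrt T\,(R/\sqrt T)^{\gamma}\big)\Big)$$
*against every adaptive nature.*

Thus every single-player guarantee of order at least $\sqrt T$ transfers to Problem C, at a cost polynomial in $\log(MT|\mathcal F|)$.

#### 3.3.1 Example

Two players each have actions $\{1,2\}$. For an integer $1\le\ell\le2\sqrt n$, put
$$D=\frac1{4\sqrt n},\qquad \varepsilon=\frac D{4\ell},\qquad v_c=\frac14+cD\quad(c=0,\dots,\ell).$$
Cluster $c$ has the following means, with player 1 choosing the row:
$$\begin{bmatrix}v_c-\varepsilon\mathbf 1\{c=\ell\}&v_c-D\\ v_c-D&v_c-\varepsilon\mathbf 1\{c=0\}\end{bmatrix}.\tag{1}$$

The team should play $(1,1)$ in cluster $0$ and $(2,2)$ in cluster $\ell$. In between, both are optimal. A single player therefore only has to tell the two ends apart. Two players must also change convention somewhere along the chain, and near that point their private estimates conflict.

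**Theorem 5** *Let $B\le R\le\sqrt{BT}$ and $\ell=\lceil(B\sqrt n/R)^{1/3}\rceil$. For table (1),*
$$R_A=O(R),\qquad R_C=\Omega\big((BTR)^{1/3}\big).$$
*The lower bound holds when nature presents the states one after another, each for $n$ consecutive rounds.*

If the states are interleaved instead, the players can choose conventions for many states jointly. This is much cheaper than choosing them one at a time.

**Theorem 6** *For the table in Theorem 5,*
$$R_C^{\mathrm{iid}}=O\Big(L^3\big(R^{1/2}(BT)^{1/4}+\sqrt n\big)\Big).$$
*In particular, if $R=B\ge n^{1/4}$, then $R_C^{\mathrm{iid}}=\tilde O(Bn^{1/4})$ while $R_C=\Omega(Bn^{1/3})$.*

## 4 Conclusion

Up to logarithmic factors, the worst Problem C regret among latent bandits with single-player regret at most $R$ is $R+(BTR)^{1/3}$. The extra term requires both asymmetries. On the tables that attain it, the order of states matters polynomially.

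Three questions remain open. We have not determined the worst case over all tables under a stochastic nature. Our algorithms use a seed whose future coins are hidden from nature. Finally, our overhead is a large power of $\log|\mathcal F|$, so Theorem 4 does not give sharp rates for very large classes, such as latent bandits with an unknown table.

## A Important Lemmas

**Lemma 7** *Suppose a one-state strategy has regret at most $r$ over $n$ rounds in every cluster. Run it separately in each state, restarting after every $n$ visits. The resulting regret is at most $3Br$ against every nature.*

**Proof:** At most $T/n+B\le3B$ runs are started. Each uses fresh coins and rewards, and nature can only pause it or cut it short. Since $\Delta_t\ge0$, its expected regret, given the history at its start, is at most $r$. ∎

Now suppose that all players run Algorithm 1. While their phases, sets $V$ and guides coincide, define the noise-free score
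$$S(f)=\|f^\star-\bar f\|^2-\|f^\star-f\|^2 .$$
The run *breaks* in round $t$ if one of the following holds at step 5:

- (i) $|S_i(f)-S(f)|>\beta(\|f-\bar f\|^2+2W)$ for some $i$ and some $f\in V$;
- (ii) $G_{t,f}>W/100$ for some $f$;
- (iii) the first function that rings for some player does not ring for all players.

Let $\tau$ be the round of the first break, or the last round if there is none. In rounds $1,\dots,\tau$, all players intend the same joint action. Put
$$X=\sum_{t\le\tau}\Delta_t,\qquad e_t=f^\star(z_t)-\bar f(z_t),$$
where $\bar f$ is the median used in round $t$.

**Lemma 8** *Rounds $1,\dots,\tau$ contain at most $L$ phases, and $\sum_{t\le\tau}e_t^2\le\Gamma$. A first break involving (i) or (ii) has probability at most $T^{-4}$. Moreover,*
$$\mathbb P(\text{break})\le T^{-4}+900\beta L^2 .$$

**Proof:** *Error within a phase.* Fix $t\le\tau$ and assume inductively that $f^\star\in V$. Let $u=\|f^\star-\bar f\|^2$ at round $t$.

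If the phase began before round $t$, then $f^\star$ did not ring in round $t-1$, and (i) did not hold there. The previous value $u'$ of $u$ therefore satisfies $u'-\beta(u'+2W)<W$. Since $e_t^2\le1$ and $W\ge10^6$, in every case
$$u\le\frac{1+2\beta}{1-\beta}W+1\le1.01W.\tag{2}$$

*End of a phase.* Suppose that neither (i) nor (ii) holds in round $t$, and that $g$ rings for player $i$. Let $w=\|f^\star-g\|^2$. Since $\|g-\bar f\|^2\le2u+2w$,
$$0.99W\le S_i(g)\le u-w+\beta(2u+2w+2W).$$
Together with (2), this gives
$$u\ge0.98W,\qquad w\le W/40,\qquad \max_iS_i(g)-\min_iS_i(g)\le9\beta W.\tag{3}$$
For the last inequality, we used $\|g-\bar f\|^2\le2.07W$ and the failure of (i). In particular, the new set $V'$ contains $f^\star$.

We claim that $|V'|\le\frac34|V|$. At every $z$, the median property shows that at least half of the functions $f\in V$ satisfy
$$|f(z)-g(z)|\ge|\bar f(z)-g(z)|.$$
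If the claim failed, at least $|V|/4$ of these would lie in $V'$. Summing over the phase would give
$$\frac{|V|}4\|\bar f-g\|^2\le\sum_{f\in V'}\|f-g\|^2\le\frac{|V|W}{40}.$$
Then $u\le2(W/10+W/40)=W/4$, contradicting (3).

Hence there are at most $1+\log|\mathcal F|/\log(4/3)\le L$ phases. Summing (2) over them bounds the total error by $\Gamma$.

*Events (i) and (ii).* Let $\xi_s^i$ be player $i$'s reward noise in round $s$. Within a phase,
$$S_i(f)-S(f)=2\sum_s\xi_s^i\,(f-\bar f)(z_s).$$
For either sign, the process
$$\exp\Big(\pm\beta\sum_s\xi_s^i(f-\bar f)(z_s)-\tfrac12\beta^2\|f-\bar f\|^2\Big)$$
is a nonnegative supermartingale. By Ville's inequality and the identity $L/\beta=\beta W$, event (i) has probability at most $2e^{-L}$ per phase, player and function. Each $G_{t,f}$ exceeds $W/100$ with probability $e^{-L}$. The total is at most $(2LM+T)|\mathcal F|e^{-L}\le T^{-4}$.

*Event (iii).* In each round, reveal the variables $G_{t,f}$ in order, stopping when one rings for some player. Condition on everything revealed before $G_{t,f}$. If the players' scores for $f$ differ by at most $9\beta W$, the exponential law gives
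$$\mathbb P(f\text{ rings for some but not all})\le\frac{9\beta W}{W/(100L)}\,\mathbb P(f\text{ rings for some}).$$
At most $L$ revealed functions ring through round $\tau$. By (3), every break due to (iii) alone involves scores this close. Summing over $t$ and $f$ bounds the probability of such a break by $900\beta L^2$. ∎

**Lemma 9** *Let $\pi$ be $R$-good. For either guide and every $H>0$,*
$$\frac{\mathbb E\min\{X,H\}}H\le e^{1/(\alpha+1)}\Big(\frac{\Lambda R}H\Big)^{\alpha/(\alpha+1)}.$$

**Proof:** Consider the entries appended to $h$ through round $\tau$. For the $k$th entry, let $\zeta_k$ be its Gaussian noise, and let $d_k$ be its true mean minus its fictitious mean. The value $d_k$ is determined before $\zeta_k$ is drawn. Define
$$Z=\exp\sum_k\big(d_k\zeta_k-d_k^2/2\big),\qquad d\mathbb Q=Z\,d\mathbb P .$$
Under $\mathbb Q$, each appended reward is Gaussian with its true mean and variance one. All other conditional laws are unchanged.

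*First, $\mathbb E_{\mathbb Q}X\le\Lambda R$.* With the repeating guide, $h$ is under $\mathbb Q$ a genuine run of $\pi$, and each action is used at most $\Lambda$ times. The bound follows.

With the lazy guide, let $I_t$ indicate that round $t$ is appended. We may draw $I_t$ after $b_t$ and before $a_t$. The appended rounds then form a genuine run of $\pi$ against an adaptive nature. This nature simulates the other rounds, the private rewards and the public coins, conditionally on the actions and rewards of $\pi$. After round $\tau$ it continues arbitrarily. Thus $\mathbb E_{\mathbb Q}\sum_{t\le\tau}I_t\Delta_t\le R$. Since $I_t$ has mean $1/\Lambda$ and is independent of the past and of $z_t$, the bound follows.

*Second, $\mathbb EZ^{-\alpha}\le e$.* Given $d_k$, the factor that entry $k$ contributes to $Z^{-\alpha}$ has mean $\exp(\alpha(\alpha+1)d_k^2/2)$.

For the repeating guide, Jensen's inequality and Lemma 8 give $\sum_kd_k^2\le\Gamma/\Lambda\le\alpha^{-2}$. For the lazy guide, $e_t^2\le1$, so the factor of round $t$ has conditional mean
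$$1+\frac{e^{\alpha(\alpha+1)e_t^2/2}-1}\Lambda\le1+\frac{e^{\alpha(\alpha+1)/2}e_t^2}\Lambda\le\exp(e_t^2/\Gamma).$$
In both cases the product of the conditional means is at most $e$ on every path. Dividing $Z^{-\alpha}$ by this product gives a martingale of mean one, which proves the claim.

Finally, put $X'=\min\{X,H\}$. Hölder's inequality gives
$$\mathbb EX'\le\big(\mathbb E[ZX']\big)^{\frac\alpha{\alpha+1}}\big(\mathbb E[Z^{-\alpha}X']\big)^{\frac1{\alpha+1}}\le(\Lambda R)^{\frac\alpha{\alpha+1}}(eH)^{\frac1{\alpha+1}}.\qquad∎$$

**Lemma 10** *Let $H\ge2\sqrt{TL}$. Suppose that for every $f^\star$ and every nature, Algorithm 1 satisfies*
$$\mathbb P(\text{break})+\frac{\mathbb E\min\{X,H\}}H\le\varphi\le\frac12 .$$
*Then Algorithm 2 has regret at most $8L^2H\varphi+1$.*

**Proof:** Until some player drops label $j$, the rounds with that label form a run of Algorithm 1. Its nature is adaptive and simulates all the other rounds. Let $X_j$ be the value of $X$ for this run. Say that copy $j$ *fails* if the run breaks or $X_j>H$. Stopping a run early only helps, so
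$$\mathbb P(j\text{ fails})\le\varphi,\qquad \mathbb E\min\{X_j,H\}\le H\varphi.\tag{4}$$

*Step 1: some copy succeeds.* Nature may correlate the copies, so independence cannot be assumed. For a partial transcript of one run, let $\psi$ be the largest conditional probability of failure, within $T$ rounds in total, that a nature can achieve.

Initially $\psi\le1/2$, and $\psi=1$ after a failure. Whatever state comes next, one more round does not increase $\psi$ in expectation. Each round of Algorithm 2 extends at most one of the $L$ transcripts. The product of their $\psi$-values is therefore a supermartingale. Hence all copies fail with probability at most $2^{-L}$.

*Step 2: bad copies are dropped.* Let $N_j(t)=\sum_{s\le t}\Delta_s\mathbf 1\{j_s=j\}$. The process
$$Y_{i,j}(t)+N_j(t)-\frac1L\sum_{s\le t}\max_af^\star(b_s,a)$$
is a martingale whose increments are sub-Gaussian with variance proxy $5/4$. It stays in $[-H,H]$ except with probability $2e^{-L}$. Let $\mathcal G$ be the event that this holds for all $i,j$ and that some copy does not fail. Then
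$$\mathbb P(\mathcal G^c)\le2MLe^{-L}+2^{-L}.$$

On $\mathcal G$, the difference $Y_{i,k}-Y_{i,j}$ is always within $2H$ of $N_j-N_k$. No player therefore drops $k$ while $N_k\le H$. It follows that a copy $k$ that does not fail is never dropped and has $N_k(T)=X_k\le H$. By comparison with that copy, every player has dropped $j$ once $N_j>6H$.

Let $U_t$ be the set of labels still held by at least one player at the start of round $t$. On $\mathcal G$, every $U_t$ is nonempty and
$$\sum_t\Delta_t\mathbf 1\{j_t\in U_t\}\le\sum_j\Big(\min\{X_j,H\}+7H\,\mathbf 1\{j\text{ fails}\}\Big).\tag{5}$$

*Step 3: the remaining rounds.* Write $\mathbb E_t$ for expectation given the past and $b_t$, and let $\delta_t(j)=\mathbb E_t[\Delta_t\mid j_t=j]$. If $j\notin U_t$, every player acts on label $j$ exactly as she would on label $j+1$. Hence $\delta_t(j)=\delta_t(j+1)$.

When $U_t$ is nonempty, every $\delta_t(j)$ therefore equals $\delta_t(k)$ for some $k\in U_t$. Consequently
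$$\mathbb E_t\Delta_t\le\sum_{k\in U_t}\delta_t(k)=L\,\mathbb E_t\big[\Delta_t\mathbf 1\{j_t\in U_t\}\big].$$
Summing over $t$ and applying (4) and (5) gives
$$\mathcal R_T\le8L^2H\varphi+(L+1)T\,\mathbb P(\mathcal G^c)\le8L^2H\varphi+1.\qquad∎$$

## B Regret bounds for Problems A and B

**Proof of Proposition 1:** The last inequality is Lemma 7, and the middle one is immediate.

For the first, the minimax theorem gives a prior on the finite set $\mathcal C$ under which every one-state policy has Bayes regret at least $r(n)$. Draw the clusters independently from this prior, and condition on the sequence of states.

Suppose that $b$ occurs at least $n$ times. The play on its first $n$ visits is a one-state policy, for which the other states supply independent randomization. These visits contribute at least $r(n)$. Each state occurs at least $n$ times with probability at least $1/2$, because a binomial median is at least the integer part of the mean. ∎

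**Proof of Theorem 2:** Consider one state and horizon $n$. Put $r=r(n)+1$ and choose an $r$-good policy. Use the repeating guide with $\beta=10^{-3}$ and $\alpha=L$, so that $\Lambda=O(L^4)$.

Everyone follows player 1's scores, so (iii) cannot occur. By Lemma 8, rounds after a break contribute at most $n\cdot n^{-4}$ to the regret. Before a break, signalling takes at most $L(2+\log_2C)$ rounds. Lemma 9 with $H=n$ gives
$$\mathbb EX\le(en)^{1/(L+1)}\Lambda r=O(L^4r).$$
Now apply Lemma 7. By Proposition 1, $Br\le2R_A+B\le3R$. ∎

## C Regret bound of `Parallel-Simulation`

Let $\pi$ be $R$-good for a class $\mathcal F$, with $R\ge1$. Choose
$$s=\min\{1,R/\sqrt T\}^{1/3},\qquad \beta=\frac s{7200L^2},\qquad H=\frac{100\Lambda R}s .$$
Then $\Gamma=2\cdot7200^2L^6/s^2$ and $R/s^3=\max\{R,\sqrt T\}$. Since $\Lambda\ge\Gamma$, we have $H\ge2\sqrt{TL}$.

As $s\ge T^{-1/6}$ and $T\ge2$, Lemma 8 bounds the probability of a break by $T^{-4}+s/8\le s/4$. Lemma 9 gives
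$$\frac{\mathbb E\min\{X,H\}}H\le\frac{\sqrt e}{10}\,s^{\alpha/(\alpha+1)}.$$
Lemma 10 therefore applies with $\varphi=\frac12s^{\alpha/(\alpha+1)}$, and
$$\mathcal R_T=O\Big(\frac\Lambda\Gamma\,L^8\max\{R,\sqrt T\}\,s^{\alpha/(\alpha+1)}\Big).\tag{6}$$

**Proof of Theorem 4:** Use the lazy guide with a constant $\alpha\ge1$ satisfying $\alpha/(\alpha+1)\ge3\gamma$. Then $\Lambda/\Gamma$ depends only on $\gamma$, and (6) gives the claim. ∎

**Proof of Theorem 3:** For one state, use the repeating guide with $\alpha=L$. Then $\Lambda/\Gamma\le2L^2$ and $s^{-1/(L+1)}\le2$. With horizon $n$ and an $r$-good policy for $r=r(n)+1$, inequality (6) gives regret
$$O\big(L^{10}(r+(rn)^{1/3})\big).$$
Lemma 7 multiplies this by $3B$. Finally, $Br\le3R$ and $B(rn)^{1/3}\le(3BTR)^{1/3}$. ∎

## D Lower bound for Problem C

**Proof of Theorem 5:** *A single player.* Start with $(1,1)$. Afterwards, play $(1,1)$ if the average past reward is at most $v_0+\ell D/2$, and play $(2,2)$ otherwise.

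Only clusters $0$ and $\ell$ can cause regret. In both, the diagonal means lie on the correct side of the threshold by at least $\ell D/4$. Therefore
$$r(n)\le\varepsilon\sum_{t\ge0}e^{-t\ell^2D^2/32}\le\varepsilon+\frac{32\sqrt n}{\ell^3}\le\frac{33R}B .$$
Proposition 1 gives $R_A=O(R)$.

*Two players and one state.* Fix all coins, so that each player's action is a function of her own past rewards. Let $P_c$ be the law of the $2n$ rewards in cluster $c$. Let $P_c^0$ be the law under which they are independent $\mathcal N(v_c,1)$ variables, whatever the players do.

If two such laws $P,P'$ have conditional means that differ by at most $D$, then
$$\mathbb E_P(dP'/dP)^2\le e^{2nD^2}\le2.$$
By the Cauchy–Schwarz inequality,
$$P(E)\ge P'(E)^2/2\quad\text{for every event }E.\tag{7}$$
This applies to the pairs $(P_c,P_c^0)$ and $(P_c^0,P_{c+1}^0)$.

Fix a round, and let $p_c$ be the $P_c^0$-probability that player 1 plays action 2 in it. There are three cases.

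1. If $p_0\ge1/2$, then by (7) she plays 2 with $P_0$-probability at least $1/8$. The expected regret of the round in cluster $0$ is at least $\varepsilon/8$.
2. If $p_\ell<1/2$, the same argument applied to action 1 gives regret at least $\varepsilon/8$ in cluster $\ell$.
3. Otherwise, $p_c<1/2\le p_{c+1}$ for some $c<\ell$, and (7) gives $p_c\ge1/8$. Under $P_c^0$ the two actions are independent, so they differ with probability at least $\min\{p_c,1-p_c\}\ge1/8$. By (7), they differ with $P_c$-probability at least $1/128$. The regret in cluster $c$ is at least $D/128=\ell\varepsilon/32$.

Take the prior that mixes, with equal weights, cluster $0$, cluster $\ell$, and the uniform law on $\{0,\dots,\ell-1\}$. In each case, the Bayes regret of the round is at least $\varepsilon/96$.

*Many states.* Draw the clusters independently from this prior, and present each state for $n$ consecutive rounds. Condition on all coins and on everything that precedes a given block. The cluster of that block still has the prior law, and the players' strategies within it are deterministic functions of their own rewards. Thus
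$$R_C\ge\frac{Bn\varepsilon}{96}=\frac{B\sqrt n}{1536\,\ell}=\Omega\big((BTR)^{1/3}\big).\qquad∎$$

## E Regret bound under a stochastic nature

We use correlated sampling (Holenstein, 2009) in the following form. There is a rule that maps public coins and a distribution $p$ on a finite set to a sample from $p$. When the same coins are applied to $p$ and $p'$, the two samples differ with probability at most $2\,\mathrm{TV}(p,p')$.

**Proof of Theorem 6:** Since $B\sqrt n\,\ell^{-3/2}\le R^{1/2}(BT)^{1/4}$, it suffices to achieve regret
$$O\big(L^3\sqrt n\,(B\ell^{-3/2}+1)\big).\tag{8}$$
If $\ell<400$, always playing $(1,1)$ does so. Assume $\ell\ge400$. The strategy has three stages, and it simply stops if the horizon arrives first.

*Stage 1: estimation.* Put $n_0=\lceil4Ln/\sqrt\ell\rceil$ and play $(1,1)$ for $2Bn_0$ rounds. This costs at most $2Bn_0\varepsilon=O(LB\sqrt n\,\ell^{-3/2})$.

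Let $\hat v_b^i$ be the average of player $i$'s first $n_0$ rewards in state $b$. Except with probability $5Be^{-L}$, every state occurs at least $n_0$ times and
$$|\hat v_b^i-\mu_{(1,1),c_b}|\le\sqrt{2L/n_0}\le3D\ell^{1/4}\quad\text{for all }i,b.\tag{9}$$
Assume this from now on.

Let $\theta(v)$ equal $0$ for $v\le v_0+\ell D/4$, equal $\pi/2$ for $v\ge v_0+3\ell D/4$, and be linear in between. A *convention* for a state is a choice of $(1,1)$ or $(2,2)$. Player $i$ gives the convention $(2,2)$ probability $\sin^2\theta_b^i$, where $\theta_b^i=\theta(\hat v_b^i)$. By (9), every convention of positive probability is optimal, and
$$|\theta_b^1-\theta_b^2|\le6\pi\ell^{-3/4}\le19\,\ell^{-3/4}.$$

*Stage 2: agreement.* Divide the states into $\lceil B/q\rceil$ groups of size at most $q=\lfloor\ell^{3/2}/6000\rfloor\ge1$. For a group, let $p^i$ be player $i$'s product distribution on conventions. The affinity $\sum\sqrt{p^1p^2}$ equals $\prod_b\cos(\theta_b^1-\theta_b^2)$. Hence
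$$\mathrm{TV}(p^1,p^2)^2\le1-\prod_b\cos^2(\theta_b^1-\theta_b^2)\le361\,q\,\ell^{-3/2}\le\frac1{16}.$$
One correlated sample therefore agrees on the entire group with probability at least $1/2$.

The players draw $L$ independent correlated samples. Player 1 sends an $L$-bit public random hash of each of hers. Player 2 replies with $L$ bits saying which hashes match her own samples. Both adopt their sample at the first matching index. If all bits arrive correctly, they adopt the same conventions except with probability $(L+1)2^{-L}$.

To send a bit $\kappa\in\{-1,1\}$, they use $512Ln$ rounds with independent uniform public signs $\chi_t$. The receiver plays 1. The sender plays 1 if $\chi_t=\kappa$ and plays 2 otherwise. The receiver outputs the sign of $\sum_t\chi_ty_t$, where $y_t$ is her reward.

In every state, $\kappa\chi_ty_t$ has conditional mean at least $(D-\varepsilon)/2\ge3D/8$. After centering, it is sub-Gaussian with variance proxy 2. The bit is therefore wrong with probability at most $e^{-L}$. Sending it costs at most $512LnD=128L\sqrt n$ regret. There are $(L^2+L)\lceil B/q\rceil$ bits, so the cost of this stage is within (8).

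*Stage 3: exploitation.* The players follow the adopted conventions. They incur no regret unless one of the exceptional events above occurred. Those events have total probability $O(BL^22^{-L})$ and contribute $O(1)$ to the regret. This proves (8). ∎
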